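# An $h^{1/3}$ barrier for the Euler scheme of the Adaptive MCMC diffusion with Gaussian-type tails and small steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Basak and Biswas obtained a diffusion limit for an Adaptive MCMC algorithm. From simulations of its Euler scheme they concluded that, with a well chosen benchmark $p$, it outperforms the non-adaptive scheme. We determine how accurate the adaptive scheme can be. The target is a smooth density on the line with Gaussian-type tails, and the initial state and time horizon are fixed. The benchmark ranges over $0<p\le q_0h^{-1/2}$, where $h$ is the mesh and $q_0$ is a small constant. We prove that the smallest Kolmogorov distance to the target is $(\kappa+o(1))h^{1/3}$, with an explicit $\kappa>0$, and that it is reached at $p\asymp h^{-1/3}$. The non-adaptive scheme attains $O(h\log(1/h))$, so in this setting the ranking is reversed for small $h$.

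**Keywords and phrases:** Adaptive MCMC, Diffusion approximation, Euler scheme, Kolmogorov distance, lower bound.

**AMS Subject classification:** 60J22, 60H35, 65C05, 65C30

## 1 Introduction

The efficiency of a Metropolis sampler for a density $\psi$ depends on the scale of its proposals. Adaptive MCMC, introduced by Haario et al. [10], learns this scale during the run. Conditions under which the resulting chain still converges to $\psi$ are given in [2, 15, 17].

Basak and Biswas [5] considered an algorithm that enlarges the scale after an acceptance and reduces it after a rejection. They derived a two-dimensional limiting SDE with a benchmark parameter $p$ (see also [6, 7]). They then used the Euler scheme of this SDE as a sampler, and measured the Kolmogorov distance to $\psi$ at a fixed time. For each mesh $h$ they searched over $p$, found a best intermediate value, and concluded that the tuned adaptive scheme is better than the standard one.

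In this paper we ask how far such tuning can go. For smooth targets with Gaussian-type tails, we show that as $p\to\infty$ and $hp^2\to0$ the error has two leading terms. Adaptation contributes a term of order $1/p$, and discretisation contributes one of order $hp^2$. The two have different shapes and cannot cancel. Bounded values of $p$ fail for another reason: the output has tails that are too light. Together these facts give the exponent $1/3$ and its constant over the range $p\le q_0h^{-1/2}$.

It is known that a step size which reacts to the path can bias a Langevin sampler. Rensmeyer and Niggemann [14] show this for samplers of RMSprop and Adam type, and [11, 12] remove such biases by reweighting or by a drift correction. For a fixed step, the first-order Euler error is due to Talay and Tubaro [16], and to Bally and Talay [4] for non-smooth test functions. Those expansions concern a fixed SDE, whereas the best $p$ here diverges as $h\to0$. To our knowledge, the joint expansion in $(p,h)$ and the resulting lower bound are new. The proof uses two familiar devices: comparison with a process whose tuning is frozen [1, 15], and the Poisson equation [2].

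Section 2 defines the schemes. Section 3 contains the main theorem, Section 4 the comparison with the standard scheme, and Section 5 some closing remarks. The longer estimates are derived in the Appendix.

## 2 Definition of the Euler schemes and their bias functions

Write $s=\psi'/\psi$, $\psi[f]=\int f\psi$ and $\langle x\rangle=(1+x^2)^{1/2}$. Let $\Psi$ be the distribution function of $\psi$ and $\|\cdot\|$ the supremum norm. By a smooth target with Gaussian-type tails we mean the following.

**(H)** $\psi$ is a positive $C^\infty$ density on $\mathbf R$. Each derivative of $s$ of order at least one is bounded. There are $m,x_*>0$ such that $xs(x)\le-mx^2$ for $|x|\ge x_*$.

Every finite mixture of Normal densities satisfies (H), so $\psi$ may be asymmetric or multimodal.

The SDE of [5] is
$$dX_t=\tfrac12\theta_t^2s(X_t)\,dt+\theta_t\,dW_t,\qquad d\theta_t=\theta_t\Big(p-\frac{\theta_t|s(X_t)|}{\sqrt{2\pi}}\Big)dt.\tag{2.1}$$
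Fix $T>0$, $X_0=x_0$ and $\theta_0>0$, and let $h=T/N$. With independent $N(0,1)$ variables $Z_i$, the **adaptive scheme** is
$$X_{i+1}=X_i+\tfrac12h\theta_i^2s(X_i)+\sqrt h\,\theta_iZ_i,\qquad\theta_{i+1}=\theta_i+h\theta_i\Big(p-\frac{\theta_i|s(X_i)|}{\sqrt{2\pi}}\Big).\tag{2.2}$$
(In [5] the second recursion is displayed with $|s(x)|=|x|$, the Normal case.) Its error is
$$D(h,p)=\sup_y|P(X_N\le y)-\Psi(y)|.$$
The **standard scheme** keeps $\theta_i\equiv\theta$. We denote its error by $D^{\rm st}(h,\theta)$.

Put
$$\mu=\frac{\psi[|s|]}{\sqrt{2\pi}},\qquad w=\frac{|s|}{\psi[|s|]},\qquad\theta_*=\frac p\mu,\qquad\varepsilon=\frac{\mu^2}p,\qquad\delta=h\theta_*^2 .$$
For large $p$ and small $\delta$ the scale settles near $\theta_*$, so $\delta$ is the step that the scheme actually takes. With $\vartheta_i=\theta_i/\theta_*$, $\delta_i=h\theta_i^2=\delta\vartheta_i^2$ and $a=hp=\varepsilon\delta$, we have
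$$\vartheta_{i+1}=\vartheta_i+a\vartheta_i\big(1-\vartheta_iw(X_i)\big),\qquad N\delta=\mu^2T\varepsilon^{-2}.\tag{2.3}$$

Let $Lf=\frac12(f''+sf')$. Its semigroup $P_t$ is symmetric in $L^2(\psi)$. Let $Q_uf(x)=Ef(x+\frac u2s(x)+\sqrt u\,Z_0)$ be the Euler kernel with step $u$. Define
$$G(x)=\int_0^x\frac2{\psi(z)}\int_z^\infty(w(v)-1)\psi(v)\,dv\,dz,\qquad b=\frac{s'}4+\frac{s^2}8,$$
so that $LG=1-w$. The two **bias functions** are
$$A(y)=2\int_{-\infty}^y(G-\psi[G])\psi,\qquad B(y)=\int_{-\infty}^y(b-\psi[b])\psi.$$

## 3 Main Theorem

**THEOREM 1** *Assume (H), and fix $T$, $x_0$ and $\theta_0$.*

*(a) As $p\to\infty$ and $hp^2\to0$, at arbitrary relative speeds,*
$$\sup_y\big|P(X_N\le y)-\Psi(y)-\varepsilon A(y)-\delta B(y)\big|=o(\varepsilon+\delta).$$

*(b) There is $q_0>0$ such that, as $h\to0$,*
$$\inf_{0<p\le q_0h^{-1/2}}D(h,p)=(\kappa+o(1))h^{1/3},\qquad\kappa=\min_{\alpha>0}\Big\|\frac{\mu^2}\alpha A+\frac{\alpha^2}{\mu^2}B\Big\|>0.$$
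*If $p_h$ lies in this range and $D(h,p_h)=(\kappa+o(1))h^{1/3}$, then $h^{1/3}p_h$ approaches the set of minimisers $\alpha$.*

**Proof.** For $y\in\mathbf R$ put
$$g_t=P_t\mathbf 1_{(-\infty,y]}-\Psi(y),\qquad\omega_t(x)=\big(1+|x-y|/\sqrt t\big)^{-1},$$
and let $\mathcal Ef=-\frac18\{2s'f''+(s''+ss')f'\}$. All estimates below are uniform in $y$. The positive constants $C,c,r$ do not depend on $h$ or $p$.

We use four estimates, derived in Sections 6.1–6.4.

**(E1)** For $k\ge0$ and $t>0$,
$$|g_t^{(k)}(x)|\le C_k(1+t^{-k/2})e^{-ct}\langle x\rangle^2.$$

**(E2)** For $0<u\le\frac12$ and $t\ge0$,
$$|(Q_u-P_u)g_t(x)|\le Cu^2\big(1+(t+u)^{-1}\big)e^{-ct}\langle x\rangle^r.$$
If $t+u\le1$, the right side may be multiplied by $\omega_{t+u}(x)$. For $t$ in a compact subset of $(0,\infty)$,
$$(Q_u-P_u)g_t(x)=u^2\mathcal Eg_t(x)+O(u^{5/2}\langle x\rangle^r).$$

**(E3)** Let $K=\varepsilon^{-1/4}$ and $\eta=\delta^{1/4}+\varepsilon^{1/24}$. Let $\tau$ be the first $i\ge N/4$ with $|X_i|>K$ or $|\vartheta_i-1|>\eta$. For each fixed $\ell\ge1$, as $\varepsilon+\delta\to0$,
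$$P(\tau\le N)=O(\varepsilon^\ell),\qquad\max_{N/2\le j<N}E\big[\langle X_j\rangle^\ell+\langle X_{j+1}\rangle^\ell;\,j<\tau\big]=O(1).$$

**(E4)** For each $p_0<\infty$, $\ \liminf_{h\to0}\inf_{0<p\le p_0}D(h,p)>0$.

*Step 1: splitting the error.* Let $3N/4\le n\le N$ and $U_j=g_{(n-j)\delta_j}(X_j)$. This is the error that would result if, from step $j$ on, the scale were frozen and the diffusion were run exactly. We have $|U_j|\le1$ and $EU_n=P(X_n\le y)-\Psi(y)$.

Let $n_1=\lceil N/2\rceil$. On $\{n_1<\tau\}$, (E1) and (2.3) give $|U_{n_1}|\le CK^2e^{-c/\varepsilon^2}$. Telescoping from $n_1$ to $n\wedge\tau$ and using (E3), we obtain, for any fixed $\ell\ge2$,
$$P(X_n\le y)-\Psi(y)=\sum_{k=0}^{n-n_1-1}(I_k+J_k)+O(\varepsilon^\ell).\tag{3.1}$$
Here $j=n-1-k$, and
$$I_k=E\big[(Q_{\delta_j}-P_{\delta_j})g_{k\delta_j}(X_j);\,j<\tau\big],$$
$$J_k=E\big[g_{k\delta_{j+1}}(X_{j+1})-g_{k\delta_j}(X_{j+1});\,j<\tau\big].$$

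*Step 2: a first bound.* Put $t_k=(k+1)\delta$. By (E2) and (E3),
$$|I_k|\le C\delta^2(1+t_k^{-1})e^{-ct_k}.\tag{3.2}$$
On $\{j<\tau\}$, (2.3) gives
$$\log(\delta_{j+1}/\delta_j)=2a(1-w(X_j))+O(a\eta\langle X_j\rangle).\tag{3.3}$$
We have $J_0=0$. For $k\ge1$, apply the mean value theorem in $\log t$, using $\partial_tg_t=Lg_t$. The integrand of $J_k$ becomes
$$\log(\delta_{j+1}/\delta_j)\;\tilde t\,Lg_{\tilde t}(X_{j+1}),\qquad\tilde t=k\delta(1+O(\eta)).\tag{3.4}$$
By (E1), $|tLg_t(x)|\le Ce^{-ct}\langle x\rangle^3$. Hence
$$|J_k|\le C\varepsilon\delta e^{-ct_k}.\tag{3.5}$$
Let $\bar D$ be the largest Kolmogorov distance between $\psi$ and the law of $X_n$, over $3N/4\le n\le N$. Summing (3.2) and (3.5) gives
$$\bar D\le C\big(\varepsilon+\delta\log(1/\delta)\big).\tag{3.6}$$

*Step 3: removing the logarithm.* From now on $n=N$. Fix $0<\sigma<\frac12$. Since $N\delta\to\infty$, every $k$ with $t_k\le1/\sigma$ eventually has $j\ge3N/4$.

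The function $\omega_t^2$ has total variation 2, and $\psi[\omega_t^2]\le C\sqrt t$. So for these $j$ we have $E\omega_t^2(X_j)\le C\sqrt t+2\bar D$. The localised form of (E2) and the Cauchy–Schwarz inequality give
$$\sum_{t_k<\sigma}|I_k|\le C\sum_{t_k<\sigma}\frac{\delta^2}{t_k}\big(t_k^{1/4}+\bar D^{1/2}\big)\le C\delta\sigma^{1/4}+C\delta\log(1/\delta)\bar D^{1/2}.\tag{3.7}$$
The last term is $o(\varepsilon+\delta)$, by (3.6) and the inequality $\delta\sqrt\varepsilon\le\sqrt\delta(\varepsilon+\delta)$.

Together with (3.2) and (3.5), this shows that the terms of (3.1) with $t_k\notin[\sigma,1/\sigma]$ contribute at most $(C\sigma^{1/4}+o(1))(\varepsilon+\delta)$.

*Step 4: the leading terms.* Uniformly over $3N/4\le j<N$ and over locally Lipschitz $f$ with $|f|+|f'|\le C\langle x\rangle^r$,
$$E[f(X_j);\,j<\tau]=\psi[f]+o(1).\tag{3.8}$$
To see this, cut $f$ off smoothly at a large radius. The outer part is controlled by the moments in (E3). The inner part has bounded variation, so it is controlled by $\bar D+P(\tau\le N)$.

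Let $t_k\in[\sigma,1/\sigma]$. By (E1), the first derivatives of $\mathcal Eg_t$ and $tLg_t$ in $x$ and $t$ grow at most polynomially in $x$, locally uniformly in $t>0$. In these functions we may therefore replace the random times by $t_k$, and $X_{j+1}$ by $X_j$, at a cost $o(1)$ in mean square on $\{j<\tau\}$. Then (E2), (3.3), (3.4) and (3.8) give, uniformly in $k$,
$$I_k=\delta^2\big(\psi[\mathcal Eg_{t_k}]+o(1)\big),\qquad J_k=2\varepsilon\delta\big(t_k\psi[(1-w)Lg_{t_k}]+o(1)\big).$$
The sums over $k$ are Riemann sums of mesh $\delta$.

Integration by parts in $x$ gives
$$\psi[\mathcal Eg_t]=\tfrac18\psi[(s''+ss')g_t']=\tfrac12\psi[b'g_t']=-\partial_t\psi[bg_t].$$
Thus
$$\int_\sigma^{1/\sigma}\psi[\mathcal Eg_t]\,dt=\psi[g_0P_\sigma b]-\psi[bg_{1/\sigma}].$$
As $\sigma\to0$ this tends to $\psi[g_0b]=B(y)$, uniformly in $y$.

Integration by parts in $t$, followed by $LG=1-w$, gives
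$$2\int_0^\infty t\,\psi[(1-w)Lg_t]\,dt=-2\int_0^\infty\psi[g_tLG]\,dt=2\psi[g_0G]=A(y).$$
Letting first $\varepsilon+\delta\to0$ and then $\sigma\to0$ proves (a).

*Step 5: optimising over $p$.* At infinity $G\asymp|x|$ (Section 6.3), while $b\asymp x^2$. So $A'/\psi$ and $B'/\psi$ are linearly independent, and hence so are $A$ and $B$. It follows that $\|\varepsilon A+\delta B\|\ge2c_1(\varepsilon+\delta)$ for some $c_1>0$. In particular the minimum defining $\kappa$ exists and is positive.

By (a) there is $r_0>0$ such that
$$D(h,p)\ge c_1(\varepsilon+\delta)\quad\text{whenever }\varepsilon,\delta\le r_0.\tag{3.9}$$
Take $q_0=\mu\sqrt{r_0}$ and $p_0=\mu^2/r_0$. For $p=\alpha h^{-1/3}$, part (a) gives
$$h^{-1/3}D(h,p)\to\big\|\mu^2A/\alpha+\alpha^2B/\mu^2\big\|,\tag{3.10}$$
locally uniformly in $\alpha\in(0,\infty)$. This proves the upper bound in (b).

Conversely, suppose $p_h\le q_0h^{-1/2}$ and $D(h,p_h)=O(h^{1/3})$. By (E4), $p_h>p_0$ for small $h$. So (3.9) applies, and it confines $h^{1/3}p_h$ to a compact subset of $(0,\infty)$. The remaining claims follow from (3.10). ∎

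**Remark 1** The constant $\kappa$ depends on $\psi$ alone, so a longer fixed horizon does not help. Starting at the equilibrium scale does not help either. The derivation of (E3) needs only $c\varepsilon\le\vartheta_0\le1$, and that of (E4) needs only an upper bound on $\theta_0$ for $p\le p_0$. Theorem 1 therefore also holds with $\theta_0=\theta_*$.

**Remark 2** The Milstein scheme, mentioned in [5] as an alternative, coincides with (2.2). The only noise field in (2.1) is $(\theta,0)$, and its derivative along itself vanishes.

## 4 Comparison between the Adaptive and Non-Adaptive schemes

### 4.1 General targets

The following bound is of a classical type (compare [4, 8, 16]). We include it to complete the comparison.

**PROPOSITION 1** *Assume (H), and fix $T$ and $x_0$. If $h\theta^2$ is below a small constant, then*
$$D^{\rm st}(h,\theta)\le C\big(h\theta^2+e^{-c\theta^2}\big).$$

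**Proof.** Put $\delta=h\theta^2$. We may assume $N\delta=T\theta^2\ge2$. By (6.3), the moments of $X_j$ that we need are bounded in $j$.

Telescope as in Step 1, from time 0 and without stopping. All $J_k$ vanish. So (3.2) bounds the Kolmogorov distance at step $n$ by $C(e^{-cn\delta}+\delta\log(1/\delta))$. Insert this bound for $\bar D$ in (3.7) with $\sigma=\frac14$, and use (3.2) for the other terms. The result is $C(\delta+e^{-cN\delta})$. ∎

Taking $\theta^2=C\log(1/h)$ with $C$ large gives $D^{\rm st}=O(h\log(1/h))$. The standard scheme does not need careful tuning to win. For **any** choice with
$$C\sqrt{\log(1/h)}\le\theta_h=o(h^{-1/3}),$$
Theorem 1 and Proposition 1 give
$$\frac{D^{\rm st}(h,\theta_h)}{\inf_{0<p\le q_0h^{-1/2}}D(h,p)}\longrightarrow0.$$
Both schemes use $N$ evaluations of $s$.

**Remark 3** The loss comes from adapting until the final step. Suppose that $\theta_i$ is frozen from step $\lceil N/2\rceil$ on. Then (E3) still holds and every $J_k$ vanishes, so Steps 1–3 give an error $O(\delta+\varepsilon^\ell)$ for each $\ell$. With $p=h^{-\beta/2}$ this is $O(h^{1-\beta})$, for any $\beta\in(0,1)$.

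### 4.2 The Normal target

Let $\psi=\phi$ be the standard Normal density. Then $\mu=1/\pi$ and $\theta_*=\pi p$. In terms of the Hermite polynomials $H_k$, for which $LH_k=-\frac k2H_k$,
$$w-1=\sum_{k\ge1}\frac{H_{2k-2}(0)}{(2k)!}H_{2k}.$$
Hence
$$A(y)=-2\phi(y)\sum_{k\ge1}\frac{H_{2k-2}(0)H_{2k-1}(y)}{k\,(2k)!},\qquad B(y)=-\frac{y\phi(y)}8.$$

Numerical evaluation, which is not used in any proof, gives $\kappa\approx0.11$ at $p\approx0.36\,h^{-1/3}$. For the meshes $10^{-4}\le h\le10^{-2}$ in Table 4 of [5], $\kappa h^{1/3}$ lies between about $0.005$ and $0.025$. That table uses 1000 replicates, and the Kolmogorov–Smirnov statistic of 1000 exact draws has mean about $0.027$. A bias of this size would be hard to detect there.

## 5 Conclusion

Under (H), the single parameter $p$ controls two errors. It must be large for the scale to decouple from the current position, and small for the Euler step to be accurate. Since $\varepsilon^2\delta=\mu^2h$ and the two errors cannot cancel, the best accuracy over $p\le q_0h^{-1/2}$ is of exact order $h^{1/3}$.

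Three cases are not covered. First, for $p>q_0h^{-1/2}$ the step $\delta$ stays away from zero and our expansion does not apply. Second, we do not optimise over initial scales that depend on $h$, beyond Remark 1. Third, the Cauchy and Exponential targets simulated in [5] do not satisfy (H), and their exponents may be different.

## 6 Appendix

### 6.1 Derivatives of the semigroup: (E1)

Let $Y$ solve $dY_v=\frac12s(Y_v)dv+dW_v$ with $Y_0=x$. For bounded measurable $f$ and $t\le1$ we have the standard bound (see [9])
$$|(P_tf)^{(k)}(x)|\le C_kt^{-k/2}\big(P_t(f^2)(x)\big)^{1/2}.\tag{6.1}$$
We recall a proof by change of measure, in the spirit of [3]. Girsanov's theorem, applied to the path $Y_v+z(1-v/t)$, gives $P_tf(x+z)=E[f(Y_t)e^{\Lambda(z)}]$, where
$$\Lambda(z)=\int_0^t\beta_v\,dW_v-\tfrac12\int_0^t\beta_v^2\,dv,\qquad\beta_v=\frac zt+\frac{s(Y_v+z(1-v/t))-s(Y_v)}2.$$
By (H), $\partial_z\beta=O(1/t)$ and the higher $z$-derivatives of $\beta$ are bounded. So $\Lambda(0)=0$, and $\Lambda^{(j)}(0)=O(t^{-j/2})$ in every $L^q$ with $q<\infty$. Differentiating $k$ times at $z=0$ and applying the Cauchy–Schwarz inequality gives (6.1).

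Compact sets are small for this elliptic diffusion, and $L\langle x\rangle^2\le-m\langle x\rangle^2+C$. The Foster–Lyapunov theorem [13, Theorem 6.1] then gives
$$\sup_{|f|\le1}|P_tf(x)-\psi[f]|\le Ce^{-ct}\langle x\rangle^2.$$
Now (E1) follows from (6.1), directly for $t\le1$ and through $g_t=P_1g_{t-1}$ for $t>1$.

We also need a localised version. Apply (6.1) to $f=g_0-g_0(x)$. Then $P_t(f^2)(x)\le P(|Y_t-x|\ge|x-y|)$, and $E|Y_t-x|^2\le Ct\langle x\rangle^2$. Chebyshev's inequality yields
$$|g_t^{(k)}(x)|\le C_kt^{-k/2}\langle x\rangle\,\omega_t(x),\qquad k\ge1,\ t\le1.\tag{6.2}$$

### 6.2 The error of one Euler step: (E2)

Let $\bar X_v=x+\frac v2s(x)+W_v$. For $v\le1$, every $L^q$ norm of $\bar X_v-x$ is $O(\sqrt v\langle x\rangle)$. Itô's formula for $g_{t+u-v}(\bar X_v)$ gives
$$(Q_u-P_u)g_t(x)=\frac12\int_0^uE\chi_v(\bar X_v)\,dv,\qquad\chi_v(z)=(s(x)-s(z))\,g'_{t+u-v}(z).$$
For $t=0$, apply the formula up to a time below $u$ and pass to the limit, using $P(\bar X_u=y)=0$.

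Suppose $t\le u$. By (E1) the integrand is $O(\sqrt u\,(u-v)^{-1/2}\langle x\rangle^r)$. Its integral is $O(u\langle x\rangle^r)$, which is the required bound.

Suppose $t>u$, and write $g=g_{t+u-v}$. Then
$$E\chi_v(\bar X_v)=g'(x)E[s(x)-s(\bar X_v)]+E\big[(s(x)-s(\bar X_v))(g'(\bar X_v)-g'(x))\big].$$
The first expectation is $O(v\langle x\rangle^2)$ by Taylor's formula. The second is at most $CE[|\bar X_v-x|^2\sup|g''|]$ in absolute value, with the supremum taken between $x$ and $\bar X_v$. The required bound follows from (E1).

If $t+u\le1$, use (6.2) instead of (E1) in both cases. The extra factor $\omega_{t+u}(x)$ appears because $\omega_t$ increases with $t$ and
$$\omega_t(z)\le\omega_t(x)\big(1+|z-x|/\sqrt t\big).$$

Finally, let $t$ lie in a compact subset of $(0,\infty)$. At the point $x$ we have $\chi_v=0$, $\chi_v'=-s'g'$ and $\chi_v''=-s''g'-2s'g''$. Taylor's formula gives
$$E\chi_v(\bar X_v)=4v\,\mathcal Eg_{t+u-v}(x)+O(v^{3/2}\langle x\rangle^r).$$
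Also $\mathcal Eg_{t+u-v}=\mathcal Eg_t+O(u\langle x\rangle^r)$ by (E1). Integrating over $v$ completes (E2).

### 6.3 Concentration of the scale: (E3)

#### 6.3.1 Two one-step bounds

Let $V=\langle x\rangle^r$ with $r\ge4$ even. By (H), $LV\le-2cV+C$. Taylor's formula gives $Q_uV=V+uLV+O(u^{3/2}V)$. So for $u$ small, depending on $r$,
$$Q_uV\le(1-cu)V+Cu.\tag{6.3}$$

For $x\ge x_*$ we have $\int_x^\infty|s|\psi=\psi(x)$, and therefore
$$G'(x)=\frac2{\psi[|s|]}-2\int_x^\infty\frac{\psi(z)}{\psi(x)}dz,\qquad G''(x)=2\int_x^\infty(s(x)-s(z))\frac{\psi(z)}{\psi(x)}dz.$$
Here $\psi(z)/\psi(x)\le e^{-mx(z-x)}$. The same reasoning applies on the negative half-line. Thus $G'$ is bounded, $G\asymp|x|$ at infinity, and $G''=O(\langle x\rangle^{-2})$. Since $G''=2(1-w)-sG'$, the function $G''$ is Lipschitz.

Let $\hat x=x+\frac u2s(x)$. For small $u$, $\langle z\rangle\asymp\langle x\rangle$ for all $z$ between $x$ and $\hat x$. Hence
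$$Q_uG(x)=G(\hat x)+\tfrac u2G''(\hat x)+O(u^{3/2}),\qquad G(\hat x)=G(x)+\tfrac u2s(x)G'(x)+O(u^2).$$
Moreover $|G''(\hat x)-G''(x)|\le C\min(u\langle x\rangle,\langle x\rangle^{-2})\le Cu^{2/3}$. So, uniformly in $x$,
$$Q_uG-G=u(1-w)+O(u^{3/2}).\tag{6.4}$$

#### 6.3.2 A perturbed logistic recursion

Let $\zeta$ be the first $i\ge0$ with $|X_i|>K$ or $\vartheta_i>2$. For $i<\zeta$ we have $w(X_i)\le C_1K$. Since $aK\to0$, (2.3) gives $\vartheta_{i+1}\ge\vartheta_i/2>0$. Also $\delta_i\le4\delta$. By (6.3) and optional stopping,
$$P(\zeta\le N,\ |X_\zeta|>K)\le K^{-r}(V(x_0)+CN\delta)=O(\varepsilon^{r/4-2}).$$
Take $r\ge4\ell+8$ and discard this event.

Before time $\zeta$, if $\vartheta_i\le(2C_1K)^{-1}$ then $\vartheta_{i+1}\ge(1+a/2)\vartheta_i$. Since $\vartheta_0\ge c\varepsilon$ and $aN\asymp1/\varepsilon$, it follows that
$$\vartheta_i\ge(4C_1K)^{-1}\qquad\text{for }N/8\le i\le\zeta\wedge N.\tag{6.5}$$

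Put $M_{i+1}=G(X_{i+1})-Q_{\delta_i}G(X_i)$. Since $a\vartheta_i^2=\varepsilon\delta_i$, equations (2.3) and (6.4) give, for $i<\zeta$,
$$\vartheta_{i+1}-\vartheta_i=aF_i+\varepsilon\{G(X_{i+1})-G(X_i)-M_{i+1}\},$$
where
$$F_i=\vartheta_i\{1-(1+\rho_i)\vartheta_i\},\qquad|\rho_i|\le C\sqrt\delta=o(\eta).$$

Given the past, $M_{i+1}\mathbf 1_{\{i<\zeta\}}$ is a centred $C\sqrt\delta$-Lipschitz function of $Z_i$. It is therefore sub-Gaussian with variance parameter $C\delta$.

Divide $[0,N]$ into $O(1/\varepsilon)$ blocks of at most $\lceil1/a\rceil$ steps. In any one block, the exponential maximal inequality shows that some partial sum of $\varepsilon M_{i+1}\mathbf 1_{\{i<\zeta\}}$ exceeds $\varepsilon^{1/3}$ in absolute value with probability at most $2\exp(-c\varepsilon^{-1/3})$. Discard these events too.

On what remains, $\varepsilon|G(X_i)|\le C\varepsilon^{3/4}$ for $i\le\zeta\wedge N$. Hence for all $i\le j\le\zeta\wedge N$,
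$$\Big|\vartheta_j-\vartheta_i-a\sum_{l=i}^{j-1}F_l\Big|\le C\varepsilon^{1/3}\big(1+a(j-i)\big).\tag{6.6}$$

#### 6.3.3 Upper and lower bounds on the scale

Suppose $\vartheta_j>1+\eta$ for some $j\le\zeta\wedge N$. Let $i<j$ be the last time with $\vartheta_i\le1+\eta/2$. It exists because $\vartheta_0\le1$ for small $\varepsilon$. For $i<l<j$ we have $F_l\le-\eta/4$. Since $\varepsilon^{1/3}=o(\eta)$, (6.6) gives $\eta/2\le Ca+C\varepsilon^{1/3}$, which is false. Thus $\zeta>N$, and $\vartheta_j\le1+\eta$ for all $j\le N$.

Next, if $N/8\le l\le N$ and $\vartheta_l\le1-\eta/2$, then (6.5) gives
$$F_l\ge c\eta\varepsilon^{1/4}\ge c\varepsilon^{7/24}\gg\varepsilon^{1/3}.$$
Suppose $\vartheta_j<1-\eta$ for some $j\in[N/4,N]$. There are two cases.

- If $\vartheta_i>1-\eta/2$ for some $i\in[N/8,j)$, apply (6.6) from the last such $i$. Again $\eta/2\le Ca+C\varepsilon^{1/3}$, which is false.
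- Otherwise apply (6.6) from $i=\lceil N/8\rceil$. This gives $\vartheta_j\ge c\varepsilon^{7/24}aN-o(1)\to\infty$, which is also false.

So $\tau>N$ outside the discarded events, and $P(\tau\le N)=O(\varepsilon^\ell)$.

For the moments, put $v_j=E[V(X_j);j<\tau]$ for $j\ge N/4$. By (6.3),
$$v_{j+1}\le E[V(X_{j+1});j<\tau]\le(1-c\delta)v_j+C\delta.$$
The initial value is at most $CK^r$. So $v_j\le C+CK^re^{-c/\varepsilon^2}=O(1)$ for $j\ge N/2$. This completes (E3).

### 6.4 Bounded benchmarks: (E4)

Let $p\le p_0$, and fix $R>\max(x_*,|x_0|,1)$. In this section $\zeta$ is the first $i$ with $|X_i|>3R$. For $h$ small, depending on $R$ and $p_0$, we have $0<\theta_i\le\theta_0e^{p_0T}$ for $i\le\zeta\wedge N$. The inequality $(1+z)^{-1}\ge1-z$, valid for $z>-1$, then gives
$$\frac1{\theta_{i+1}}\ge\frac{1-hp}{\theta_i}+\frac{h|s(X_i)|}{\sqrt{2\pi}},\qquad i<\zeta\wedge N.$$
Let $\nu_i$ be the number of $j<i$ with $|X_j|\ge R$. Iterating,
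$$\frac1{\theta_i}\ge e^{-2p_0T}\Big(\frac1{\theta_0}+\frac{hmR\,\nu_i}{\sqrt{2\pi}}\Big).$$
Summing over successive visits to $\{|x|\ge R\}$ yields the pathwise bound
$$\sum_{i<\zeta\wedge N}h\theta_i^2\mathbf 1_{\{|X_i|\ge R\}}\le e^{4p_0T}\Big(h\theta_0^2+\frac{\sqrt{2\pi}\,\theta_0}{mR}\Big)\le\frac{C_2}R\tag{6.7}$$
for $h\le1/R$, where $C_2$ does not depend on $R$.

The left side of (6.7) is the total conditional variance of the martingale
$$S_n=\sum_{i<n\wedge\zeta}\sqrt h\,\theta_iZ_i\,\mathrm{sgn}(X_i)\mathbf 1_{\{|X_i|\ge R\}},\qquad n\le N.$$
Its increments are conditionally Gaussian, so
$$P\big(\max_{n\le N}|S_n|\ge R/2\big)\le2e^{-R^3/(8C_2)}.$$

With probability $1-o(1)$ as $h\to0$, uniformly in $p\le p_0$, all increments of $X$ up to time $\zeta\wedge N$ have size at most 1. Suppose this holds and $\zeta\le N$. Let $l<\zeta$ be the last time with $|X_l|<R$. From $l+1$ to $\zeta$ the path keeps its sign, and its drift points towards 0. Hence
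$$S_\zeta-S_{l+1}\ge3R-(R+1)\ge R.$$
Consequently
$$P(|X_N|>3R)\le2e^{-R^3/(8C_2)}+o(1).$$

On the other hand, $|s(x)|\le C\langle x\rangle$ implies that $\psi$ gives mass at least $e^{-CR^2}$ to $\{|x|>3R\}$. For a large fixed $R$ this exceeds $2e^{-R^3/(8C_2)}$. The difference between the two tail probabilities is at most $2D(h,p)$, which proves (E4). ∎
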